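# A Trade-off Between Size, Accuracy and Conditioning for Semidefinite Reformulations of Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton matrices of a linear second-order cone program can be nonsingular at a solution whose primal and dual parts both vanish in a cone of dimension $\ell$. We study semidefinite programs of order $N$, with a linear or convex quadratic objective, that reproduce the optimal value of such a program to within $\varepsilon$ for all nearby data. The original right-hand side may enter only their right-hand side, and the original cost only their cost, in both cases affinely. Suppose that $N\le e^{(\ell-3)/8}/8$ and that $\varepsilon$ is below a constant multiple of $1/\log^2N$. We prove that, for certain nearby data, the primal or the dual $2\varepsilon$-optimal set has width $\Omega(1/\log N)$ in a scaling-invariant measure. If the solution matrices and the constraint operator are bounded, some Newton matrix at a point of small residual then has a singular value of size $O(\varepsilon\log^2N)$. The dependence on $\varepsilon$ is optimal, and an exponential restriction on $N$ is necessary.

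**Key Words:** Second-order cone program, semidefinite reformulation, semismooth Newton method, conditioning, anticommuting matrices

## 1 Introduction

We consider the linear second-order cone program (SOCP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathcal K, \tag{1}$$

where $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subseteq\mathbb R^n$ and $\mathcal K^\ell:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{\ell-1}\mid x_0\ge\|\bar x\|\}$. We compare it with semidefinite programs (SDPs) of the form

$$\min\ g(y)+c^T\Pi y\quad\text{s.t.}\quad Ey=f+Fb,\ \ G(y)\succeq0. \tag{2}$$

Here $g$ is a convex quadratic function, possibly zero. The mapping $G(y)=G_0+\mathcal Gy$ is affine, with values in a space $\mathbb S$ of symmetric $N\times N$ matrices with a fixed block diagonal pattern. We call $N$ the *order* of (2). The number of variables is not restricted.

Kanzow and Fukushima [9] give conditions under which all semismooth Newton matrices of (1) are nonsingular at a solution, so that Newton's method converges locally quadratically. Their conditions allow the primal and the dual solution to vanish in the same block. They also recommend treating (1) directly, because a semidefinite reformulation is larger. Chan and Sun [6] later characterized the corresponding nonsingularity property for linear SDPs, again without strict complementarity. One may therefore ask how much of the conclusion of [9] survives a well-chosen reformulation.

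The usual reformulation uses the arrow matrix

$$\mathrm{Arw}(x):=\begin{pmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{pmatrix},$$

see [1]. Its solutions are studied in [5, 13, 14], and its multipliers are known to be nonunique in general. This leaves many alternatives. One can add variables, split a cone into three-dimensional cones, approximate it by a polyhedron [4], or regularize the SDP. The last two devices give up exactness, and regularization does restore nonsingularity. Hence an obstruction that covers all of them has to be quantitative.

The aim of this paper is to prove such an obstruction. Suppose that the primal and the dual solution vanish in a block of dimension $\ell$, and that (2) has accuracy $\varepsilon$. Theorem 4.2 shows that

$$\ln(8N)\ \ge\ \min\Big\{\frac{\ell-3}{8},\ \frac{\text{const}}{\sqrt\varepsilon},\ \frac{\text{const}}{\omega}\Big\},$$

where $\omega$ measures the width of the $2\varepsilon$-optimal sets of (2). For an explicit family of programs, the constants do not depend on $\ell$. Theorem 4.3 converts this estimate into a bound on the singular values of the Newton matrices. To our knowledge, the literature contains no lower bound on conditioning that applies to all approximate reformulations of the form (2).

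The proof starts from the correspondence between lifts and factorizations [8]. It then uses a mechanism from quantum information theory. Tsirelson [17] showed that certain exact factorizations of the Euclidean inner product force matrices to anticommute, and hence to be exponentially large. For approximate factorizations, Slofstra [15] obtained a bound that is polynomial in the inverse error. Ostrev and Vidick [11] obtained one that is exponential in its fifth root. We prove a dimension bound with the optimal exponent (Lemma 3.1). We also remove the common normalization that is built into the quantum setting but is absent from (2) (Proposition 3.2).

Section 2 collects properties of the Newton matrices and of the optimal value of (1). Section 3 contains the two results on matrices. Section 4 proves the lower bounds, and Section 5 shows in which respects they are sharp. Section 6 contains some final remarks.

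We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The spectral norm, the trace norm and the smallest singular value are denoted by $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ and $\sigma_{\min}$. The B-subdifferential $\partial_BM(z)$ is the set of all limits of Jacobians $M'(z^k)$ with $z^k\to z$. An *involution* is a symmetric matrix whose square is the identity.

## 2 Newton Matrices and Optimal Values

For fixed data, both (1) and (2) have the form

$$\min\ h(y)\quad\text{s.t.}\quad Ey=a,\ \ G(y)\in\mathcal C,$$

where $h$ is convex quadratic with Hessian $H$, and $\mathcal C$ is either $\mathcal K$ or the positive semidefinite cone in $\mathbb S$. The KKT points are the zeros of

$$M(z):=M(y,\nu,Y):=\begin{pmatrix}\nabla h(y)-E^T\nu-\mathcal G^*Y\\ Ey-a\\ G(y)-P_{\mathcal C}(G(y)-Y)\end{pmatrix},$$

where $P_{\mathcal C}$ is the projection onto $\mathcal C$. If KKT points exist, they form the product of the primal and the dual solution set, which is convex. For (1), we write $z=(x,\mu,\lambda)$, and $M$ is the mapping used in [9].

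The *Newton matrices* at $z$ are the elements of $\partial_BM(z)$. A KKT point is called *regular* if all its Newton matrices are nonsingular; this is the conclusion of [9, Theorem 4.3]. Since $P_{\mathcal C}$ is the nonexpansive gradient of a convex function, every Newton matrix has the form

$$W(V)=\begin{pmatrix}H&-E^T&-\mathcal G^*\\ E&0&0\\ (I-V)\mathcal G&0&V\end{pmatrix}$$

with a self-adjoint operator $0\preceq V\preceq I$. For any such $V$,

$$(I-V)u+Vu'=0\quad\Longrightarrow\quad\langle u,u'\rangle\le0, \tag{3}$$

with equality only if $(I-V)u=Vu'=0$. Indeed, $s:=u-u'$ satisfies $u=Vs$ and $u'=-(I-V)s$.

The next two lemmas use standard arguments; compare [6] and [9, Proposition 3.2].

**Lemma 2.1** *Let $0\preceq V\preceq I$ and $W(V)(dy,d\nu,dY)=0$. Then $H\,dy=0$, $(I-V)\mathcal G\,dy=0$ and $V\,dY=0$.*

**Proof.** The first two block rows give $\langle\mathcal G\,dy,dY\rangle=dy^TH\,dy\ge0$. Now apply (3) to the third block row. □

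**Lemma 2.2** *Let $\sigma>0$.*

*(a) If $\sigma_{\min}(W)>\sigma$ for all $W\in\partial_BM(z)$, then $M$ has a local inverse at $z$ with a Lipschitz constant smaller than $1/\sigma$.*

*(b) Let $M(z^0)=0$ and let $p$ be given. If the assumption of (a) holds at every $z$ with $\|M(z)\|\le2\|p\|$, then $M(z)=p$ has a solution with $\|z-z^0\|\le\|p\|/\sigma$.*

**Proof.** (a) Let $W(V)$ be a convex combination, with positive weights, of Newton matrices $W(V_j)$ at $z$. Then $\ker V\subseteq\ker V_j$ and $\ker(I-V)\subseteq\ker(I-V_j)$. By Lemma 2.1, $\ker W(V)\subseteq\ker W(V_j)=\{0\}$. Thus all matrices in the convex hull of $\partial_BM(z)$ are nonsingular, and Clarke's inverse function theorem [7, Theorem 7.1.1] provides a Lipschitz local inverse.

Since $\partial_BM$ is compact-valued and upper semicontinuous, there is a $\sigma'>\sigma$ with $\sigma_{\min}(M')\ge\sigma'$ at all points of differentiability near $z$. Lipschitz mappings preserve null sets, so the derivative of the inverse has norm at most $1/\sigma'$ almost everywhere in a ball around $M(z)$. This proves (a).

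(b) Let $z$ minimize the coercive function $\|M(z)-p\|+\sigma\|z-z^0\|$. The minimum is at most $\|p\|$, so $\|M(z)\|\le2\|p\|$ and $\|z-z^0\|\le\|p\|/\sigma$. If $M(z)\ne p$, part (a) allows us to move $M(z)$ a small distance $t$ towards $p$ while moving $z$ by less than $t/\sigma$. This contradicts minimality. □

In particular, a regular KKT point is isolated, and hence unique. From now on, we make the following assumption.

**Assumption (A).** For the data $(b^*,c^*)$, problem (1) has a regular KKT point $(x^*,\mu^*,\lambda^*)$, and $x_i^*=\lambda_i^*=0$ for a block $i$ of dimension $\ell$.

We identify $\mathbb R^\ell$ with the vectors in $\mathbb R^n$ that are supported in this block. For $\xi,\eta\in\mathbb R^\ell$, let SOCP$(\xi,\eta)$ denote (1) with the data $(b^*+A\xi,\ c^*+\eta)$. Let $v(\xi,\eta)$ be its optimal value, and put

$$\varphi(\xi,\eta):=v(\xi,\eta)-v(0,0)-c^{*T}\xi .$$

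**Lemma 2.3** *There are $\rho>0$ and $L\ge1$ such that, whenever $\|\xi\|,\|\eta\|\le2\rho$, SOCP$(\xi,\eta)$ has a regular KKT point and*

$$|\varphi(\xi,\eta)-\xi^T\eta|\le L\|\eta\|^2\ \text{ if }\xi\in\mathcal K^\ell,\qquad |\varphi(\xi,\eta)|\le L\|\xi\|^2\ \text{ if }\eta\in\mathcal K^\ell. \tag{4}$$

**Proof.** A change of the data adds a constant to $M$. By Lemma 2.2(a) and upper semicontinuity of $\partial_BM$, for small $(\xi,\eta)$ there is a regular KKT point $(x,\mu,\lambda)(\xi,\eta)$, and it is a Lipschitz function of $(\xi,\eta)$.

For $\xi\in\mathcal K^\ell$, the KKT point of SOCP$(\xi,0)$ is $(x^*+\xi,\mu^*,\lambda^*)$. Hence $\varphi(\xi,0)=0$. Comparing primal solutions gives

$$\eta^Tx(\xi,\eta)\le v(\xi,\eta)-v(\xi,0)\le\eta^Tx(\xi,0)=\eta^T\xi .$$

For $\eta\in\mathcal K^\ell$, the KKT point of SOCP$(0,\eta)$ is $(x^*,\mu^*,\lambda^*+\eta)$. Hence $\varphi(0,\eta)=0$. Comparing dual solutions gives

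$$c^{*T}\xi=\mu(0,\eta)^TA\xi\le v(\xi,\eta)-v(0,\eta)\le\mu(\xi,\eta)^TA\xi .$$

Lipschitz continuity now yields (4). □

**Example 2.4** With $x_1\in\mathcal K^\ell$ and $x_2=(t,s,u)\in\mathcal K^{\ell+2}$, consider

$$\min\ t\quad\text{s.t.}\quad s=1,\ \ x_1-u=0 .$$

Its KKT point has $x_1=\lambda_1=0$, $x_2=(1,1,0)$ and $\lambda_2=(1,-1,0)$. We claim that (A) holds, and that Lemma 2.3 holds with $\rho=1/4$ and $L=1$ for every $\ell$.

For $\|\xi\|,\|\eta\|\le1/2$, a KKT point exists by coercivity and Slater's condition. The second entry of $x_2$ and the first entry of $\lambda_2$ equal one, so both vectors are nonzero boundary points of the cone. By [9, Lemmas 2.7 and 3.4], the second block of $V$ satisfies $\ker(I-V_2)=\mathbb Rx_2$ and $\ker V_2=\mathbb R\lambda_2$.

Let $(dx,d\mu,d\lambda)$ lie in the kernel of a Newton matrix. By Lemma 2.1, $dx_2\in\mathbb Rx_2$ and $d\lambda_2\in\mathbb R\lambda_2$. Then $A\,dx=0$ gives $dx=0$. Since $t$ does not occur in the equality constraints, $d\lambda=-A^Td\mu$ gives $d\lambda_2=0$, and then $d\mu=0$ and $d\lambda=0$. Hence the KKT point is regular.

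Finally,

$$\varphi(\xi,\eta)=\min_{x\in\mathcal K^\ell}\ \sqrt{1+\|x-\xi\|^2}-1+\eta^Tx .$$

For $\xi\in\mathcal K^\ell$, this lies between the unconstrained minimum $\xi^T\eta+\sqrt{1-\|\eta\|^2}-1$ and $\xi^T\eta$. For $\eta\in\mathcal K^\ell$, it lies between $0$ and $\|\xi\|^2/2$. This proves (4).

## 3 Almost Anticommuting Matrices

This section is independent of the optimization problems. We use two known inequalities. The first is the Powers–Størmer inequality [12],

$$\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_1\qquad\text{for }X,Y\succeq0. \tag{5}$$

The second is a special case of [16, Theorem 1.2]. If $\Phi_1,\dots,\Phi_k$ are involutions of order $D$ and $s_1,\dots,s_k$ are independent uniform signs, then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_is_i\Phi_i\Big)\ge t\Big\}\le D\,e^{-t^2/(2k)}\qquad\text{for }t\ge0. \tag{6}$$

**Lemma 3.1** *Let $k$ be even, let $S_1,\dots,S_k,T_1,\dots,T_k$ be involutions of order $d$, and let $\Psi\in\mathbb R^{d\times d}$ with $\|\Psi\|=1$. Suppose that*

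$$\|S_j\Psi-\Psi T_j\|\le\tau\ \text{ for all }j,\qquad\|(S_iS_j+S_jS_i)\Psi\|\le\tau\ \text{ for all }i\ne j .$$

*If $k\tau^2\le1/160$, then $d\ge\frac12e^{k/8}$.*

The idea is to multiply the $S_j$ in random order, so that the errors add up in squares. The first step below is Ball's Markov type argument for Hilbert space [3]. The last step plays the role of Nayak's bound for random access codes [10].

**Proof.** Let $j_1,\dots,j_k$ be independent and uniform in $\{1,\dots,k\}$. Suppose that $\Theta_1,\dots,\Theta_k$ are involutions with average $\bar\Theta$, and that $\|\Theta_jZ-Z\|\le t$ for all $j$. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, we have

$$\mathbb E\|\Theta_{j_k}\cdots\Theta_{j_1}Z-Z\|^2=2\langle Z,(I-\bar\Theta^k)Z\rangle\le2k\langle Z,(I-\bar\Theta)Z\rangle\le kt^2. \tag{7}$$

The mappings $\Phi_jZ:=S_jZT_j$ are involutions on a space of dimension $d^2$. The assumptions give

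$$\|\Phi_j\Psi-\Psi\|\le\tau,\qquad\|\Phi_i(S_i\Psi)-S_i\Psi\|\le\tau,\qquad\|\Phi_j(S_i\Psi)+S_i\Psi\|\le2\tau\quad(j\ne i).$$

Put $S:=S_{j_k}\cdots S_{j_1}$ and $T:=T_{j_1}\cdots T_{j_k}$. Let $s_i=1$ if $i$ occurs an even number of times among $j_1,\dots,j_k$, and $s_i=-1$ otherwise.

We apply (7) first to $Z=\Psi$ with $\Theta_j=\Phi_j$. We then apply it to $Z=S_i\Psi$ with $\Theta_i=\Phi_i$ and $\Theta_j=-\Phi_j$ for $j\ne i$. As $k$ is even, this gives

$$\mathbb E\|S\Psi T-\Psi\|^2\le k\tau^2,\qquad\mathbb E\|s_iSS_i\Psi T-S_i\Psi\|^2\le4k\tau^2 .$$

The matrices $S$, $T$ and $S_i$ are orthogonal. Therefore

$$\begin{aligned}\|s_i\Phi_i(S\Psi)-S\Psi\|&=\|s_iS\Psi T_i-S_iS\Psi\|\\ &\le\tau+\|s_iSS_i\Psi T-S_iS\Psi T\|\\ &\le\tau+\|s_iSS_i\Psi T-S_i\Psi\|+\|\Psi-S\Psi T\| .\end{aligned}$$

The mean square of the left-hand side is thus at most $16k\tau^2\le0.1$. Since $\|S\Psi\|=1$, the nonnegative random variable

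$$1-\frac1k\Big\langle S\Psi,\sum_is_i\Phi_i(S\Psi)\Big\rangle$$

has mean at most $0.05$. By Markov's inequality,

$$\Pr\Big\{\lambda_{\max}\Big(\sum_is_i\Phi_i\Big)\ge0.9k\Big\}\ge\frac12 . \tag{8}$$

The signs $s_i$ are not independent. However, $\mathbb E\prod_{i\in J}s_i=(1-2|J|/k)^k$ for every $J\subseteq\{1,\dots,k\}$. By Fourier inversion on $\{\pm1\}^k$, and by pairing $J$ with its complement, each sign vector has probability at most

$$2^{-k}\sum_J(1-2|J|/k)^k\le2^{1-k}\sum_{|J|\le k/2}e^{-2|J|}\le2(1+e^{-2})^k\,2^{-k}.$$

Comparing (8) with (6), we obtain $\frac12\le2(1+e^{-2})^kd^2e^{-0.405k}$. Since $\ln(1+e^{-2})<0.13$, it follows that $d^2\ge\frac14e^{k/4}$. □

The exponent of $\tau$ cannot be increased. To see this, define the Jordan–Wigner matrices

$$J_a:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-a)},\qquad a=1,\dots,q. \tag{9}$$

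They are traceless anticommuting involutions of order $2^q$. For a suitable $q=O(\tau^{-2}\ln k)$, a random choice gives $k$ unit vectors $u_j\in\mathbb R^q$ with $|u_i^Tu_j|\le\tau/2$ for $i\ne j$. Then $S_j=T_j=\sum_a(u_j)_aJ_a$ and $\Psi=2^{-q/2}I$ satisfy both norm conditions of the lemma. If $k\tau^\alpha$ is constant for some $\alpha>2$, this gives $\ln d=o(k)$.

We next measure the size of two sets $\mathcal X,\mathcal Y$ of positive semidefinite matrices relative to each other. Their *width* $\omega(\mathcal X,\mathcal Y)$ is the supremum of the numbers

$$\|Y^{1/2}(X-X')Y^{1/2}\|_1\quad\text{and}\quad\|X^{1/2}(Y-Y')X^{1/2}\|_1\qquad(X,X'\in\mathcal X,\ \ Y,Y'\in\mathcal Y).$$

It vanishes if both sets are singletons. It is also invariant under every scaling $X\mapsto BXB^T$, $Y\mapsto B^{-T}YB^{-1}$.

Let $\mathcal W\subseteq\mathbb R^k$ consist of the unit coordinate vectors $e_j$ and the vectors $(e_i+e_j)/\sqrt2$, $i<j$. A convex combination $\sum_w\alpha_wX(w)$ of matrices indexed by $w\in\pm\mathcal W$ is called *centered* if $\sum_w\alpha_ww=0$.

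**Proposition 3.2** *Let $k>8\ln(8N)$ be even. Let $X(w),Y(w)$, $w\in\pm\mathcal W$, be positive semidefinite matrices of order $N$, and let $\mathcal X_0,\mathcal Y_0$ be the sets of their centered convex combinations. Suppose that $\omega(\mathcal X_0,\mathcal Y_0)\le\delta$ and*

$$|\langle X(w),Y(w')\rangle-1-w^Tw'|\le\delta\qquad\text{for all }w,w'\in\pm\mathcal W. \tag{10}$$

*Then $\delta>10^{-7}/k$.*

**Proof.** We may assume that $\delta\le1/2$. For $w\in\mathcal W$, write

$$X_w^\pm:=\tfrac12\big(X(w)\pm X(-w)\big),\qquad Y_w^\pm:=\tfrac12\big(Y(w)\pm Y(-w)\big).$$

Then $X_w^+\in\mathcal X_0$ and $Y_w^+\in\mathcal Y_0$. Fix $\hat X\in\mathcal X_0$ and $\hat Y\in\mathcal Y_0$.

*Step 1: Nearby factors.* Fix $w\in\mathcal W$. For $\|O\|_{\rm op}\le1$ and $Y\in\mathcal Y_0$, let

$$\beta(O,Y):=\langle Y,\hat X+X_w^+\rangle-2\operatorname{tr}\big(Y\hat X^{1/2}O(X_w^+)^{1/2}\big).$$

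For a given $Y$, take polar decompositions $Y^{1/2}\hat X^{1/2}=B_1^{1/2}O_1$ and $Y^{1/2}(X_w^+)^{1/2}=B_2^{1/2}O_2$. Here $O_1,O_2$ are orthogonal, $B_1=Y^{1/2}\hat XY^{1/2}$ and $B_2=Y^{1/2}X_w^+Y^{1/2}$. By (5),

$$\beta(O_1^TO_2,Y)=\|B_1^{1/2}-B_2^{1/2}\|^2\le\|B_1-B_2\|_1\le\delta .$$

The function $\beta$ is affine in each variable, and both domains are compact and convex. By the minimax theorem, a single $O$ satisfies $\beta(O,Y)\le\delta$ for all $Y\in\mathcal Y_0$. Define the $N\times2N$ matrices

$$U:=\big(\hat X^{1/2},\ 0\big),\qquad U_w:=(X_w^+)^{1/2}\big(O^T,\ (I-O^TO)^{1/2}\big).$$

Since $\|Y^{1/2}(U_w-U)\|^2=\beta(O,Y)$, we have

$$UU^T=\hat X,\qquad U_wU_w^T=X_w^+,\qquad\|Y^{1/2}(U_w-U)\|\le\sqrt\delta\quad\text{for all }Y\in\mathcal Y_0. \tag{11}$$

Because $-X_w^+\preceq X_w^-\preceq X_w^+$, there is a symmetric $B$ with $\|B\|_{\rm op}\le1$ and $X_w^-=U_wBU_w^T$. Append $2N$ zero columns to $U$ and $U_w$, and put

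$$S_w:=\begin{pmatrix}B&(I-B^2)^{1/2}\\(I-B^2)^{1/2}&-B\end{pmatrix}.$$

Then $S_w$ is an involution of order $4N$, we have $X_w^-=U_wS_wU_w^T$, and (11) remains valid.

In the same way, we obtain $N\times4N$ matrices $Q,Q_w$ and involutions $T_w$ with $QQ^T=\hat Y$, $Q_wQ_w^T=Y_w^+$, $Y_w^-=Q_wT_wQ_w^T$, and $\|X^{1/2}(Q_w-Q)\|\le\sqrt\delta$ for all $X\in\mathcal X_0$.

*Step 2: Left and right multiplication almost agree.* Put

$$\Psi:=U^TQ,\qquad\Psi_w:=U^TQ_w,\qquad\Psi'_w:=U_w^TQ_w .$$

By (10), $\|\Psi\|^2=\langle\hat X,\hat Y\rangle\ge1/2$. By Step 1, $\|\Psi_w-\Psi\|\le\sqrt\delta$ and $\|\Psi_w'-\Psi_w\|\le\sqrt\delta$. Moreover, (10) gives

$$\begin{aligned}\|S_w\Psi_w'-\Psi_w'T_w\|^2&=2\langle X_w^+,Y_w^+\rangle-2\langle X_w^-,Y_w^-\rangle\\&=\langle X(w),Y(-w)\rangle+\langle X(-w),Y(w)\rangle\le2\delta .\end{aligned}$$

Hence

$$\|S_w\Psi-\Psi T_w\|\le6\sqrt\delta\qquad\text{for all }w\in\mathcal W. \tag{12}$$

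*Step 3: Approximate linearity.* Fix $i<j$, let $w=(e_i+e_j)/\sqrt2$, and let $u$ range over $\{w,e_i,e_j\}$. Put $\alpha_w=\sqrt2$ and $\alpha_{e_i}=\alpha_{e_j}=-1$, so that $\sum_u\alpha_uu=0$ and $\sum_u|\alpha_u|\le4$. Define

$$C:=\sum_u\alpha_uS_u,\qquad a:=\|C\Psi\| .$$

Separating the positive and the negative coefficients shows that $\sum_u\alpha_uY_u^-=(1+1/\sqrt2)(Y-Y')$ for some $Y,Y'\in\mathcal Y_0$. Since $\|C\|_{\rm op}\le4$ and $\|U^T(Y-Y')U\|_1\le\delta$, we get

$$\Big|\sum_u\alpha_u\langle C\Psi_u,\Psi_uT_u\rangle\Big|=\Big|\Big\langle C,\ U^T\Big(\sum_u\alpha_uY_u^-\Big)U\Big\rangle\Big|\le8\delta .$$

With $D_u:=\Psi_u-\Psi$, the symmetry of $C$ and $T_u$ gives

$$\langle C\Psi_u,\Psi_uT_u\rangle-\langle C\Psi,\Psi T_u\rangle=2\langle C\Psi,D_uT_u\rangle+\langle CD_u,D_uT_u\rangle .$$

The right-hand side has absolute value at most $2a\sqrt\delta+4\delta$. By (12), $\langle C\Psi,\Psi T_u\rangle$ differs from $\langle C\Psi,S_u\Psi\rangle$ by at most $6a\sqrt\delta$. Consequently,

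$$a^2=\sum_u\alpha_u\langle C\Psi,S_u\Psi\rangle\le32a\sqrt\delta+24\delta,$$

and thus $a\le33\sqrt\delta$.

*Step 4: Approximate anticommutation.* Let $\Sigma:=S_{e_i}+S_{e_j}=\sqrt2S_w-C$. By (12) and Step 3, $\Sigma\Psi=\sqrt2\,\Psi T_w+D$ with $\|D\|\le42\sqrt\delta$. Applying this identity twice gives

$$\Sigma^2\Psi=2\Psi+\sqrt2\,DT_w+\Sigma D .$$

Since $\Sigma^2=2I+S_{e_i}S_{e_j}+S_{e_j}S_{e_i}$, we conclude that

$$\|(S_{e_i}S_{e_j}+S_{e_j}S_{e_i})\Psi\|\le144\sqrt\delta .$$

The norm conditions of Lemma 3.1 therefore hold for $\Psi/\|\Psi\|$, with $d=4N$ and $\tau=144\sqrt{2\delta}$. Since $4N<\frac12e^{k/8}$, we must have $k\tau^2>1/160$. This implies $\delta>10^{-7}/k$. □

## 4 Semidefinite Reformulations

Let (A) hold, and fix $\rho$ and $L$ as in Lemma 2.3. Let SDP$(\xi,\eta)$ denote (2) with the data $(b^*+A\xi,\ c^*+\eta)$, and let $\tilde v(\xi,\eta)$ be its optimal value.

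We call (2) a *reformulation of accuracy* $\varepsilon\ge0$ if, for all $\|\xi\|,\|\eta\|\le2\rho$, SDP$(\xi,\eta)$ has a KKT point and

$$|\tilde v(\xi,\eta)-v(\xi,\eta)|\le\varepsilon .$$

We call it *$R$-bounded* if these KKT points can be chosen with $\|G(y)\|\le R$ and $\|Y\|\le R$.

Note that only optimal values are compared. The objects $g,\Pi,E,F,f,G$ may depend on $A$, $b^*$ and $c^*$, and hence on the solution. They need not respect the block structure of $\mathcal K$.

Choose one KKT point of each problem, subject to the bound $R$ if one is given. Write $y_\xi$ for the primal part of the point chosen for SDP$(\xi,0)$. Write $(y'_\eta,\nu_\eta,Y_\eta)$ for the point chosen for SDP$(0,\eta)$, so that $y_0=y_0'$. We first show that these points almost factorize the inner product.

**Lemma 4.1** *Suppose that (2) has accuracy $\varepsilon$ and that $\theta:=\sqrt{L\varepsilon}/\rho\le1$. Then, for all $\xi,\eta\in\mathcal K^\ell$ with $\|\xi\|,\|\eta\|\le\sqrt2\rho$,*

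$$|\langle G(y_\xi),Y_\eta\rangle-\xi^T\eta|\le50\rho^2\theta .$$

**Proof.** For $|t|\le1$, feasibility of $y_\xi$ and weak duality give

$$\tilde v(\xi,t\eta)\le\tilde v(\xi,0)+t\,\eta^T\Pi y_\xi,\qquad\tilde v(t\xi,\eta)\ge\tilde v(0,\eta)+t\,\nu_\eta^TFA\xi .$$

We use (4) and both signs of $t$. It follows that each of the numbers

$$|\eta^T\Pi y_\xi-\xi^T\eta|\qquad\text{and}\qquad|\nu_\eta^TFA\xi-c^{*T}\xi|$$

is at most $2L\rho^2t+2\varepsilon/t$ for every $t\in(0,1]$. Taking $t=\theta/L$, or letting $t\to0$ if $\varepsilon=0$, bounds both by $4\rho^2\theta$.

Let $q(d):=\frac12d^T\nabla^2g\,d$. Expanding the objective of SDP$(0,\eta)$ around $y'_\eta$ and using the KKT conditions, we obtain

$$\langle G(y_\xi),Y_\eta\rangle+q(y_\xi-y'_\eta)=\tilde v(\xi,0)-\tilde v(0,\eta)+\eta^T\Pi y_\xi-\nu_\eta^TFA\xi .$$

We have $v(\xi,0)-v(0,\eta)=c^{*T}\xi$ and $\varepsilon\le\rho^2\theta$. Hence the right-hand side differs from $\xi^T\eta$ by at most $10\rho^2\theta$.

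Both terms on the left are nonnegative. The cases $\eta=0$ and $\xi=0$ therefore show that $q(y_\xi-y_0)$ and $q(y_0-y'_\eta)$ are at most $10\rho^2\theta$. Since $q(d+d')\le2q(d)+2q(d')$, we get $q(y_\xi-y'_\eta)\le40\rho^2\theta$, and the assertion follows. □

Let $\zeta:=(\rho,0,\dots,0)\in\mathcal K^\ell$. Our lower bounds concern only the two problems SDP$(\zeta,0)$ and SDP$(0,\zeta)$. The corresponding SOCPs have unique and regular KKT points. Define

$$\begin{aligned}\mathcal X&:=\{G(y)\mid y\text{ is feasible and }2\varepsilon\text{-optimal for SDP}(\zeta,0)\},\\ \mathcal Y&:=\{Y\succeq0\mid(\nu,Y)\text{ is }2\varepsilon\text{-optimal for the dual of SDP}(0,\zeta)\text{ for some }\nu\}.\end{aligned}$$

Here the dual objective of SDP$(0,\eta)$ is

$$\psi(\nu,Y;\eta):=\inf_y\ \big\{g(y)+(c^*+\eta)^T\Pi y-\nu^T(Ey-f-Fb^*)-\langle Y,G(y)\rangle\big\}.$$

We put $\Lambda:=\ln(8N)$ and $c_0:=10^{-10}$. No attempt has been made to optimize this constant.

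**Theorem 4.2** *Let (A) hold, and let (2) be a reformulation of order $N$ and accuracy $\varepsilon$, where*

$$\Lambda\le\frac{\ell-3}{8}\qquad\text{and}\qquad\varepsilon\le\frac{c_0^2\rho^2}{L\Lambda^2}. \tag{13}$$

*Then*

$$\omega(\mathcal X,\mathcal Y)\ge\frac{c_0\rho^2}{\Lambda}.$$

*If the reformulation is also $R$-bounded, then $\mathcal X$ or $\mathcal Y$ contains two matrices at distance at least $\Delta:=c_0\rho^2/(R\Lambda)$.*

**Proof.** Let $k$ be the smallest even integer larger than $8\Lambda$. Then $k\le\ell-1$ and $k\le9\Lambda$. We regard $\mathbb R^k$ as a subspace of $\mathbb R^{\ell-1}$. For $w\in\pm\mathcal W$, put

$$\xi(w):=\rho(1,w),\qquad X(w):=G(y_{\xi(w)})/\rho,\qquad Y(w):=Y_{\xi(w)}/\rho .$$

By Lemma 4.1, Proposition 3.2 applies with $\delta=\max\{50\theta,\ \omega(\mathcal X_0,\mathcal Y_0)\}$. It gives $\delta>10^{-8}/\Lambda$. Since $\theta\le c_0/\Lambda$ by (13), we conclude that $\omega(\mathcal X_0,\mathcal Y_0)>c_0/\Lambda$.

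It remains to show that $\rho\mathcal X_0\subseteq\mathcal X$ and $\rho\mathcal Y_0\subseteq\mathcal Y$. Let $\alpha_w$ be the weights of a centered convex combination, so that $\sum_w\alpha_w\xi(w)=\zeta$. Then $\sum_w\alpha_wy_{\xi(w)}$ is feasible for SDP$(\zeta,0)$. By convexity and (4), its objective value is at most

$$\sum_w\alpha_w\tilde v(\xi(w),0)\le v(\zeta,0)+\varepsilon\le\tilde v(\zeta,0)+2\varepsilon .$$

The function $\psi$ is jointly concave in $(\nu,Y,\eta)$. Hence the dual objective value of $\sum_w\alpha_w(\nu_{\xi(w)},Y_{\xi(w)})$ in SDP$(0,\zeta)$ is at least

$$\sum_w\alpha_w\tilde v(0,\xi(w))\ge v(0,\zeta)-\varepsilon\ge\tilde v(0,\zeta)-2\varepsilon .$$

This proves the first assertion.

In the $R$-bounded case, all matrices in $\rho\mathcal X_0$ and $\rho\mathcal Y_0$ have norm at most $R$. The second assertion then follows from Hölder's inequality $\|Y^{1/2}DY^{1/2}\|_1\le\|Y\|\,\|D\|$. □

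We now turn to the Newton matrices of the reformulation. Let $\gamma:=\max\{1,\|\mathcal G\|_{\rm op}\}$.

**Theorem 4.3** *Let (A) and (13) hold, and let (2) be an $R$-bounded reformulation of order $N$ and accuracy $\varepsilon$. Then, for one of the problems SDP$(\zeta,0)$ and SDP$(0,\zeta)$, there are a point $z$ and a matrix $W\in\partial_BM(z)$ such that*

$$\|M(z)\|\le\frac{32\gamma R}{c_0\rho^2}\,\varepsilon\ln(8N)\qquad\text{and}\qquad\sigma_{\min}(W)\le\frac{64\gamma^2R^2}{c_0^2\rho^4}\,\varepsilon\ln^2(8N).$$

**Proof.** If $\varepsilon=0$, Theorem 4.2 shows that one of the two problems has more than one KKT point. None of its KKT points is then regular, which is the assertion. So let $\varepsilon>0$ and $t:=8\varepsilon/\Delta$.

First suppose that $\mathcal X$ contains two matrices at distance at least $\Delta$. Let $z^0$ be a KKT point of SDP$(\zeta,0)$, with primal part $y^0$. Choose $X'\in\mathcal X$ with $\|X'-G(y^0)\|\ge\Delta/2$, and put

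$$Z:=-t\,\frac{X'-G(y^0)}{\|X'-G(y^0)\|},\qquad p:=(-\mathcal G^*Z,\ 0,\ 0).$$

If $M(y,\nu,Y)=p$, then $y$ solves the problem obtained by adding $\langle Z,G(\cdot)\rangle$ to the objective. Comparison with the $2\varepsilon$-optimal point belonging to $X'$ gives

$$\langle Z,G(y)-G(y^0)\rangle\le2\varepsilon+\langle Z,X'-G(y^0)\rangle\le-t\Delta/4 .$$

Hence $\|y-y^0\|\ge\Delta/(4\gamma)$.

Otherwise, $\mathcal Y$ contains two matrices at distance at least $\Delta$. Let $z^0$ be a KKT point of SDP$(0,\zeta)$, with matrix multiplier $Y^0$. Choose $Y'\in\mathcal Y$ with $\|Y'-Y^0\|\ge\Delta/2$, and put

$$Z:=-t\,\frac{Y'-Y^0}{\|Y'-Y^0\|},\qquad p:=(\mathcal G^*Z,\ 0,\ -Z).$$

If $M(y,\nu,Y)=p$, then $(y,\nu,Y+Z)$ is a KKT point of the problem in which $G$ is replaced by $G+Z$. Thus $(\nu,Y+Z)$ maximizes $\psi(\hat\nu,\hat Y;\zeta)-\langle Z,\hat Y\rangle$ over all $\hat\nu$ and $\hat Y\succeq0$. Comparison with the $2\varepsilon$-optimal pair belonging to $Y'$ gives

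$$\langle Z,Y-Y^0\rangle\le\langle Z,Y+Z-Y^0\rangle\le2\varepsilon+\langle Z,Y'-Y^0\rangle\le-t\Delta/4 .$$

Hence $\|Y-Y^0\|\ge\Delta/4$.

In both cases, $\|p\|<16\gamma\varepsilon/\Delta$, and every solution of $M(z)=p$ satisfies $\|z-z^0\|\ge\Delta/(4\gamma)$. For $\sigma:=64\gamma^2\varepsilon/\Delta^2$, we have $\|p\|/\sigma<\Delta/(4\gamma)$. The assumption of Lemma 2.2(b) must therefore fail. This yields $z$ and $W$ with $\|M(z)\|\le32\gamma\varepsilon/\Delta$ and $\sigma_{\min}(W)\le\sigma$. □

For Example 2.4, the numbers $\rho$ and $L$ are absolute constants. Suppose that an $R$-bounded reformulation of this example has accuracy $\varepsilon>0$, and that $\|W^{-1}\|_{\rm op}\le\kappa$ at all points satisfying the residual bound of Theorem 4.3. Then, with an absolute constant $c_1>0$,

$$\ln(8N)\ge\min\Big\{\frac{\ell-3}{8},\ \frac{c_1}{\sqrt\varepsilon},\ \frac{c_1}{\gamma R\sqrt{\kappa\varepsilon}}\Big\}.$$

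For bounded $\gamma$, $R$ and $\kappa$, an accuracy of $\ell^{-2}$ thus already requires order $2^{\Omega(\ell)}$, although the SOCP has only $2\ell+2$ variables.

## 5 Sharpness of the Bounds

We first show that the first power of $\varepsilon$ in Theorem 4.3 cannot be improved. Let $\mathrm{Arw}(x)$ now denote the block diagonal matrix of order $n$ formed by the arrow matrices of the blocks of $x$. For $0<t\le1$, consider its standard primal-dual regularization in the variables $y=(x,u,Z)$, $Z\in\mathbb S$:

$$\min\ c^Tx+\tfrac t2\|y\|^2\quad\text{s.t.}\quad Ax+tu=b,\ \ \mathrm{Arw}(x)+tZ\succeq0. \tag{14}$$

**Proposition 5.1** *Let (A) hold. There is a constant $C$, depending on the SOCP and on $\rho$ but not on $t$, such that (14) is a $C$-bounded reformulation of accuracy $Ct$ with $\gamma\le C$. Moreover, all its Newton matrices, at all points, satisfy $\sigma_{\min}(W)\ge t/C$.*

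**Proof.** The bound on $\gamma$ is clear. Problem (14) has a KKT point by strong convexity and Slater's condition, and stationarity with respect to $Z$ gives $Y=Z$.

Let $(\hat x,\hat\mu,\hat\lambda)$ be the KKT point of SOCP$(\xi,\eta)$, and let $v$ be its optimal value. By regularity, this point is a continuous, and hence bounded, function on the set $\|\xi\|,\|\eta\|\le2\rho$. In each block, the adjoint $\mathrm{Arw}^*$ maps $\frac12(1,w)(1,w)^T$ to $(1,w)$ if $\|w\|=1$. So there is a bounded choice of $\hat Y\succeq0$ with $\mathrm{Arw}^*\hat Y=\hat\lambda$.

Every feasible point of (14) satisfies

$$c^Tx=\hat\mu^TAx+\langle\hat Y,\mathrm{Arw}(x)\rangle\ge v-t\big(\hat\mu^Tu+\langle\hat Y,Z\rangle\big).$$

On the other hand, $(\hat x,0,0)$ is feasible with objective value $v+\frac t2\|\hat x\|^2$. Hence the solution of (14) is bounded independently of $t$, and the optimal value is $v+O(t)$.

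Now let $W(dx,du,dZ,d\nu,dY)=p$, and put $dX:=\mathrm{Arw}(dx)+t\,dZ$. The equations read

$$t\,dx-A^Td\nu-\mathrm{Arw}^*dY=p_1,\qquad t(du-d\nu)=p_2,\qquad t(dZ-dY)=p_3,$$

$$A\,dx+t\,du=p_4,\qquad(I-V)(dX-p_5)+V(dY-p_5)=0 .$$

Let $s:=\|(dx,d\nu,dY)\|$. The first four equations give $\langle dX,dY\rangle=ts^2+O(s\|p\|)$ and $\|dX\|=O(s+\|p\|)$. The last equation and (3) give $\langle dX,dY\rangle\le\langle p_5,dX+dY\rangle$. Thus $ts^2=O(s\|p\|+\|p\|^2)$, which implies $s=O(\|p\|/t)$. The second and third equations give the same bound for $du$ and $dZ$. □

We next show that the restriction on the order is needed. For a block of dimension $q+1$, use (9) to define

$$\Gamma x:=2^{-q/2}\Big(x_0I+\sum_{a=1}^q\bar x_aJ_a\Big),$$

and extend $\Gamma$ blockwise to $\mathbb R^n$. Then $\Gamma$ is an isometry, and $\Gamma x\succeq0$ if and only if $x\in\mathcal K$. By self-duality, $\Gamma^*$ maps positive semidefinite matrices into $\mathcal K$. This embedding is well known; compare [2, 17]. Consider

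$$\min\ c^T\Gamma^*X+\tfrac12\|X-\Gamma\Gamma^*X\|^2\quad\text{s.t.}\quad A\Gamma^*X=b,\ \ X\succeq0. \tag{15}$$

**Proposition 5.2** *Problems (1) and (15) have the same optimal value. The KKT points of (15) are the points $(\Gamma x,\mu,\Gamma\lambda)$, where $(x,\mu,\lambda)$ is a KKT point of (1). If the latter is regular and $x+\lambda\in\operatorname{int}\mathcal K$, then the former is regular.*

**Proof.** The mappings $\Gamma$ and $\Gamma^*$ preserve feasibility, and the quadratic term vanishes exactly on the range of $\Gamma$. So the optimal values agree, and the solutions of (15) are the matrices $\Gamma x$ with $x$ optimal for (1). At such a point, stationarity reads $Y=\Gamma(c-A^T\nu)$. This gives the description of the KKT points.

If $x+\lambda\in\operatorname{int}\mathcal K$, then $\Gamma(x-\lambda)$ is nonsingular, so $P_{\mathcal C}$ is continuously differentiable there. Let $V$ be its derivative. Moreau's decomposition gives $P_{\mathcal C}\circ\Gamma=\Gamma\circ P_{\mathcal K}$, and hence $V\Gamma=\Gamma P_{\mathcal K}'(x-\lambda)$.

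Let $(dX,d\nu,dY)$ lie in the kernel of the Newton matrix. Lemma 2.1 gives $dX=\Gamma\,dx$ for some $dx$. The first block row then gives $dY=\Gamma\,d\lambda$ with $d\lambda=-A^Td\nu$. Hence $(dx,d\nu,d\lambda)$ lies in the kernel of the Newton matrix of (1), and so it vanishes. □

In Example 2.4, the KKT points of SOCP$(\zeta,0)$ and SOCP$(0,\zeta)$ are regular and strictly complementary. Therefore (15) is a reformulation of accuracy zero and order less than $2^{\ell+2}$ for which the conclusions of Theorems 4.2 and 4.3 both fail.

## 6 Final Remarks

Under Assumption (A), an accurate reformulation of the form (2) has either exponential order or nearly optimal sets of width $\Omega(1/\log N)$. In the second case, for bounded $R$ and $\gamma$, regularization can restore nonsingularity, but some inverse Newton matrix still has norm $\Omega(1/(\varepsilon\log^2N))$. This gives a quantitative reason for the direct treatment recommended in [9].

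Our results concern conditioning; they do not assert that Newton's method diverges on the reformulation. They also do not cover nonconvex reformulations, or those in which $b$ enters the objective. The constant in Proposition 5.1 depends on the dimension, so the upper and lower bounds match in $\varepsilon$ but not necessarily in $\ell$. Finally, although the exponent in Lemma 3.1 is optimal, we do not know whether the logarithmic factors in Theorems 4.2 and 4.3 are needed.
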